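\documentclass{amsart}

\usepackage{times}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{paralist}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\homog}{homog}
\DeclareMathOperator{\Keep}{Keep}
\DeclareMathOperator{\Drop}{Drop}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\xc}{xc}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\unitvec}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Semidefinite Extension Complexities of Almost All 0/1-Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

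\begin{document}

\begin{abstract}
    We show that almost all 0/1-polytopes in $ \R^n $ have semidefinite extension complexity $ 2^{n/4+o(n)} $.
    Thus, the counting bound of Bri\"et, Dadush and Pokutta gives the true exponent for a typical 0/1-polytope, and such
    a polytope has a semidefinite formulation that is smaller than all its linear formulations by an exponential factor.
    The upper bound holds for every 0/1-polytope for which no valid inequality cuts off more than $ 2^{o(n)} $ vertices
    of the cube.
    Our formulations store the vertex set in a locally decodable code, which is read by matrix inequalities and decoded
    by linear ones.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
An extended formulation describes a polytope with the help of additional variables, in the hope that few constraints
suffice.
To be precise, let a \emph{system} be a finite list of linear equations and linear matrix inequalities in real variables.
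Its \emph{size} is the sum of the orders of its matrix inequalities, where an ordinary linear inequality has order one.
A system in variables $ (x,y) $ is a \emph{semidefinite formulation} for a set $ K \subseteq \R^n $ if $ K $ is the
projection of its solution set onto $ x $.
The smallest size of such a system is the \emph{semidefinite extension complexity} $ \sxc(K) $.
If only inequalities of order one are allowed, one obtains the \emph{linear extension complexity} $ \xc(K) $.

Since the feasible solutions of a combinatorial problem are usually encoded as a set $ X \subseteq \{0,1\}^n $, one would
like to know which values these quantities take on the $ 0/1 $-polytopes $ \conv(X) $.
Oelze, Vandaele and Weltge~\cite{OelzeVW14} determined the linear extension complexities of all $ 0/1 $-polytopes up to
dimension $ 4 $.
They closed by proposing the same task for semidefinite formulations and pointed to the shortage of good bounds for
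them.
We address the asymptotic form of this task: how large is $ \sxc(\conv(X)) $ for most of the $ 2^{2^n} $ sets $ X $?

The known lower bounds for typical sets come from counting.
A linear formulation of size $ s $ has about $ s^2 $ coefficients, and a semidefinite one has about $ s^4 $.
Rothvo\ss{}~\cite{Rothvoss13} turned the first count into a lower bound of $ 2^{n/2-o(n)} $ on $ \xc $, and Bri\"et,
Dadush and Pokutta~\cite{BrietDP15} turned the second into a lower bound of $ 2^{n/4-o(n)} $ on $ \sxc $.
A geometric proof of both bounds is due to Averkov, Kaibel and Weltge~\cite{AverkovKW18}.
For explicit $ 0/1 $-polytopes, superpolynomial lower bounds on $ \sxc $ go back to Lee, Raghavendra and
Steurer~\cite{LeeRS15}, and Pelleriti and Pokutta~\cite{PelleritiP26} recently obtained bounds of the form $
2^{\Omega(n)} $.

As for upper bounds, every $ 0/1 $-polytope has a linear formulation of size $ O(2^n/n) $,
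see~\cite{AverkovKW18,HrubesT21}.
Hrube\v{s} and Talebanfard~\cite{HrubesT21} observed that $ \conv(X) $ is a projection of the edge polytope of a
bipartite graph with $ O(2^{n/2}) $ nodes.
Since this polytope has a slack matrix with entries in $ \{0,1\} $, the Hadamard square root construction
(see~\cite{GouveiaRT13}) yields $ \sxc(\conv(X)) = O(2^{n/2}) $.
We are not aware of a better bound for typical $ X $.
In particular, these results leave open whether semidefinite formulations have any substantial advantage over linear
ones for a typical $ 0/1 $-polytope.

We close the gap between the exponents $ 1/4 $ and $ 1/2 $.
Our main result, Theorem~\ref{thm:main}, states that all but a $ 2^{-\Omega(n^2)} $ fraction of the sets $ X \subseteq
\{0,1\}^n $ satisfy
\[
    \Omega\big(2^{n/4}/\sqrt{n}\big) \ \leq \ \sxc(\conv(X)) \ \leq \ 2^{n/4 + O(\sqrt{n \log n})}.
\]
The lower bound is the known one, and our contribution is the upper bound.
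It follows that almost all $ 0/1 $-polytopes $ P $ satisfy $ \xc(P) \geq \sxc(P)^{2-o(1)} $.
The construction needs only one property of a random set.
If $ X $ is any nonempty set such that every inequality valid for $ X $ is violated by at most $ m $ points of $
\{0,1\}^n $, where $ m \geq 1 $, then the upper bound holds with an additional factor of $ m^{20} $
(Theorem~\ref{thm:thick}).

To meet the counting bound, a formulation of size $ s $ has to hold nearly $ s^4 $ bits.
Each bit must have a substantial effect on the projection, because a point of $ \{0,1\}^n \setminus X $ has $ \ell_1
$-distance at least one from $ \conv(X) $.
We first show that a system of size $ O(s) $ can look up any of $ s^3 $ stored words of length $ s $.
If the address is slightly fractional, the word is returned with a small average error, although any given bit of it may
be wrong.
We therefore store codewords of a locally decodable code and recover the desired bit by linear constraints.
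This yields a relaxation of $ \conv(X) $ that keeps a certain distance from all other $ 0/1 $-points.
A disjunctive construction based on hashing then turns the relaxation into an exact formulation.

The relaxation is constructed in Section~\ref{sec:separating}, for arbitrary sets $ X $.
Section~\ref{sec:exact} contains the step from relaxations to exact formulations.
In Section~\ref{sec:results}, we recall the counting bound and derive our results.

\subsection{Notation}
Throughout, $ n \geq 5 $, logarithms are to base $ 2 $, and all constants in $ O(\cdot) $ and $ \Omega(\cdot) $ are
absolute.
We write $ [k] := \{1,\dotsc,k\} $.
The euclidean norm of a vector and the spectral norm of a matrix are denoted by $ \|\cdot\| $, and $ U_i $ is the $ i $th
row of a matrix $ U $.
For a finite set $ A $, let $ \Delta_A \subseteq \R^A $ be the simplex spanned by the unit vectors $ \unitvec_a $, $ a
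\in A $.
We will often use that, for $ y \in \{0,1\}^n $, the function $ x \mapsto \|x-y\|_1 $ is affine on $ [0,1]^n $.

\begin{remark}
    In~\cite{OelzeVW14}, $ \sxc(P) $ is defined via linear images of affine slices of the cone of positive semidefinite
    matrices.
    For nonempty polytopes, the two definitions differ by at most one.
    Indeed, collect the inequalities of a system in one block diagonal matrix $ M(x,y) $.
    As $ P $ contains no line, $ x $ is an affine function of $ M(x,y) $ on the solution space of the equations.
    An additional diagonal entry equal to $ 1 $ makes this function linear.
\end{remark}

\section{Separating Formulations}
\label{sec:separating}
\noindent
In this section, we construct small formulations that distinguish the points of $ X $ from all other $ 0/1 $-points in
the following quantitative sense.
\begin{definition}
    Let $ X \subseteq \{0,1\}^n $ and $ 0 < \delta \leq 1 $.
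    A set $ K $ is a \emph{$ \delta $-separator} of $ X $ if
    \begin{compactenum}[(i)]
        \item $ X \subseteq K \subseteq [0,1]^n $ and
        \item $ \|x-y\|_1 \geq \delta $ holds for all $ x \in K $ and $ y \in \{0,1\}^n \setminus X $.
    \end{compactenum}
\end{definition}
\begin{theorem}
    \label{thm:separator}
    Every set $ X \subseteq \{0,1\}^n $ has a $ \delta $-separator $ K $ with
    \[
        \delta \geq 2^{-O(\sqrt{n \log n})}
        \quad \text{and} \quad
        \sxc(K) \leq 2^{n/4 + O(\sqrt{n \log n})}.
    \]
\end{theorem}
\noindent
Hrube\v{s} and Talebanfard~\cite{HrubesT21} construct polytopes $ K $ with $ K \cap \{0,1\}^n = X $ and $ \xc(K) =
O(2^{n/2}) $.
They split the coordinates into two blocks and represent each block by a point of a simplex.
We borrow this representation, but use four blocks.
For the rest of this section, let
\[
    k := \lceil n/4 \rceil, \qquad A := \{0,1\}^k, \qquad R := |A| = 2^k.
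\]

\subsection{Keeping and Dropping a Row}
All our matrix inequalities of order greater than one are of two types.
Let $ p \in \Delta_A $ and $ U \in \R^{A \times N} $ be variables and let $ \tau > 0 $ be a constant.
We define the systems
\begin{align*}
    \Keep_\tau(p,U) : & \quad
    \begin{pmatrix} \Diag(p) & U \\ U^\T & Z \end{pmatrix} \succeq 0, \quad \tr(Z) = \tau^2, \\
    \Drop_\tau(p,U) : & \quad
    \begin{pmatrix} I - \Diag(p) & U \\ U^\T & \tau^2 I \end{pmatrix} \succeq 0,
\end{align*}
where $ Z $ is a symmetric matrix of new variables.
Both have size $ R + N $.
For $ p $ close to $ \unitvec_a $, the first system makes all rows of $ U $ other than $ U_a $ small, while the second
makes $ U_a $ small.
\begin{lemma}
    \label{lem:rows}
    Let $ a \in A $ and $ p \in \Delta_A $.
    \begin{itemize}
        \item[a)] If $ \|v\| = \tau $, then $ \Keep_\tau(\unitvec_a, \unitvec_a v^\T) $ can be satisfied.
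        \item[b)] $ \Keep_\tau(p,U) $ implies $ \sum_{i \neq a} \|U_i\| \leq \tau \sqrt{1-p_a} $.
        \item[c)] If $ U_a = 0 $ and $ \|U\| \leq \tau $, then $ \Drop_\tau(\unitvec_a,U) $ holds.
        \item[d)] $ \Drop_\tau(p,U) $ implies $ \|U_a\| \leq \tau \sqrt{1-p_a} $.
    \end{itemize}
\end{lemma}
\begin{proof}
    For a), take $ Z = v v^\T $.
    For b), note that $ p_i = 0 $ forces $ U_i = 0 $.
    After deleting these indices, the Schur complement gives $ Z \succeq U^\T \Diag(p)^{-1} U $.
    Taking traces, we get $ \sum_i \|U_i\|^2 / p_i \leq \tau^2 $, and b) follows from the Cauchy--Schwarz inequality.
    Finally, $ \Drop_\tau(p,U) $ is equivalent to $ U U^\T \preceq \tau^2 (I - \Diag(p)) $, which yields c) and d).
\end{proof}

\subsection{Table Lookups}
Let $ N \geq R $.
A \emph{table} is a family of vectors $ T_{abc} \in \R^N $ indexed by $ (a,b,c) \in A^3 $.
The two systems above allow us to read tables of the following kind.
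\begin{definition}
    A table $ T $ with entries in $ \{-1,1\} $ is \emph{flat} if the following $ R \times N $-matrices have spectral
    norm at most $ 8 \sqrt{N} $:
    \begin{compactenum}[(i)]
        \item \label{enum:flatb} for all $ a,c \in A $, the matrix with rows $ T_{abc} $, $ b \in A $, and
        \item \label{enum:flatc} for all $ a,b \in A $, the matrix with rows $ T_{abc} $, $ c \in A $.
    \end{compactenum}
\end{definition}
\noindent
Given a flat table $ T $ and variables $ p^1,p^2,p^3 \in \Delta_A $, we introduce variables $ U \in \R^{A \times A} $, $
G,V \in \R^{A \times N} $ and $ v \in \R^N $, subject to
\begin{gather}
    \label{eq:product}
    \Keep_1(p^1,U), \qquad \sum\nolimits_{i \in A} U_i = p^2, \\
    \label{eq:table}
    G_l + V_l = \sum\nolimits_{i,j \in A} U_{ij} T_{ijl} \quad \forall \, l \in A, \\
    \label{eq:select}
    \Keep_{\sqrt{N}}(p^3,G), \qquad \Drop_{8\sqrt{N}}(p^3,V), \qquad v = \sum\nolimits_{l \in A} G_l.
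\end{gather}
This system has size $ 2R + 2(R+N) \leq 6N $.
The $ R^3 N $ entries of the table appear only in the equations~\eqref{eq:table}.
\begin{lemma}
    \label{lem:flatlookup}
    Let $ T $ be flat, $ (a,b,c) \in A^3 $ and $ 0 \leq \delta \leq 1 $.
    \begin{itemize}
        \item[a)] System \eqref{eq:product}--\eqref{eq:select} has a solution with $ (p^1,p^2,p^3,v) =
        (\unitvec_a,\unitvec_b,\unitvec_c,T_{abc}) $.
        \item[b)] Every solution with $ p^1_a, p^2_b, p^3_c \geq 1-\delta $ satisfies $ \|v - T_{abc}\|_1 \leq 41 N
        \sqrt{\delta} $.
    \end{itemize}
\end{lemma}
\begin{proof}
    For a), set $ U = \unitvec_a \unitvec_b^\T $, so that the right-hand side of~\eqref{eq:table} equals $ T_{abl} $.
    Let $ G_c = T_{abc} $ and $ V_c = 0 $, and let $ G_l = 0 $ and $ V_l = T_{abl} $ for $ l \neq c $.
    By property~(\ref{enum:flatc}) of flat tables, $ \|V\| \leq 8\sqrt{N} $.
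    Hence all constraints can be satisfied by parts a) and c) of Lemma~\ref{lem:rows}.

    For b), let $ D := U - \unitvec_a \unitvec_b^\T $.
    By~\eqref{eq:product} and Lemma~\ref{lem:rows}~b), we have $ \sum_{i \neq a} \|D_i\| \leq \sqrt{\delta} $ and
    \[
        \|D_a\| \leq \|p^2 - \unitvec_b\| + \sum\nolimits_{i \neq a} \|U_i\| \leq 2\delta + \sqrt{\delta}
        \leq 3\sqrt{\delta}.
    \]
    Equation~\eqref{eq:table} and property~(\ref{enum:flatb}) of flat tables now give
    \[
        \|G_c + V_c - T_{abc}\| \leq \sum_{i \in A} \Big\| \sum_{j \in A} D_{ij} T_{ijc} \Big\|
        \leq 8\sqrt{N} \sum_{i \in A} \|D_i\| \leq 32 \sqrt{N\delta}.
    \]
    Moreover, by~\eqref{eq:select} and parts b) and d) of Lemma~\ref{lem:rows},
    \[
        \|v - G_c - V_c\| \leq \sum\nolimits_{l \neq c} \|G_l\| + \|V_c\| \leq 9 \sqrt{N\delta}.
    \]
    Thus $ \|v - T_{abc}\|_1 \leq \sqrt{N} \, \|v - T_{abc}\| \leq 41 N \sqrt{\delta} $.
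\end{proof}
\noindent
The assumption of flatness can be removed by a standard estimate for random matrices.
\begin{lemma}
    \label{lem:flat}
    Every table with entries in $ \{-1,1\} $ is the entrywise product of two flat tables.
\end{lemma}
\noindent
The proof is given in Appendix~\ref{proof:flat}.
\begin{proposition}
    \label{prop:lookup}
    Let $ N \geq R $ and let $ t $ be any table of vectors $ t_{abc} \in \{0,1\}^N $.
    Then there is a set $ L \subseteq [0,1]^{3k} \times [0,1]^N $ with $ \sxc(L) \leq 19N $ such that, for all $ (a,b,c)
    \in A^3 $ and $ 0 \leq \delta \leq 1 $,
    \begin{itemize}
        \item[a)] $ ((a,b,c),t_{abc}) \in L $, and
        \item[b)] every $ (x,w) \in L $ with $ \|x - (a,b,c)\|_1 \leq \delta $ satisfies $ \|w - t_{abc}\|_1 \leq 41 N
        \sqrt{\delta} $.
    \end{itemize}
\end{proposition}
\begin{proof}
    Write $ x = (x^1,x^2,x^3) $ and require $ x^i = \sum_{u \in A} p^i_u u $ with $ p^i \in \Delta_A $ for $ i \in [3] $.
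    By Lemma~\ref{lem:flat}, the table with entries $ 1-2t $ is the entrywise product of flat tables $ T' $ and $ T'' $.
    For each of them we set up system \eqref{eq:product}--\eqref{eq:select}, using the same $ p^1,p^2,p^3 $, and call the
    two output vectors $ v' $ and $ v'' $.
    Finally, we require
    \[
        (v'_z, \, v''_z, \, 1-2w_z) \in \conv \{ (\sigma',\sigma'',\sigma'\sigma'') : \sigma',\sigma'' \in \{-1,1\} \}
        \quad \forall \, z \in [N].
    \]
    This tetrahedron has four facets, so the total size is at most $ 3R + 12N + 4N \leq 19N $.
    Let $ L $ be the projection onto $ (x,w) $.
    Part a) follows from Lemma~\ref{lem:flatlookup}~a).

    For b), observe that $ 1 - p^1_a \leq \sum_u p^1_u \|u-a\|_1 = \|x^1 - a\|_1 \leq \delta $, and likewise for $ p^2_b
    $ and $ p^3_c $.
    Thus, Lemma~\ref{lem:flatlookup}~b) applies to $ v' $ and $ v'' $.
    For all signs $ \sigma',\sigma'' $, the inequality
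    \[
        |1 - 2w_z - \sigma'\sigma''| \leq |v'_z - \sigma'| + |v''_z - \sigma''|
    \]
    holds on the tetrahedron, since it holds at the vertices and both sides are affine there.
    Summing over $ z $ gives $ 2\|w - t_{abc}\|_1 \leq \|v' - T'_{abc}\|_1 + \|v'' - T''_{abc}\|_1 \leq 82 N
    \sqrt{\delta} $.
\end{proof}

\subsection{Local Decoding}
Proposition~\ref{prop:lookup} only controls the average error of $ w $.
In order to extract a single bit, we encode the data by a polynomial of low degree and read it along lines.
This is a classical idea from complexity theory~\cite{BeaverF90,BabaiFLS91}.
The binary version below uses one parity check per line, as in the lifted codes of Guo, Kopparty and
Sudan~\cite{GuoKS13}.
We identify $ A $ with $ \F_2^k $.
\begin{lemma}
    \label{lem:code}
    There are a power of two $ q \leq 2^{O(\sqrt{k \log k})} $, an integer $ r $ with $ 2^k \leq q^r \leq 2^{k +
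    O(\sqrt{k \log k})} $ and an $ \F_2 $-linear map $ \iota \colon A \to \F_q^r $ with the following property.
    For every $ g \colon A \to \{0,1\} $ there exists $ \hat{g} \colon \F_q^r \to \{0,1\} $ such that
    \begin{equation}
        \label{eq:lines}
        \sum_{\gamma \in \F_q \setminus \{0\}} \hat{g}\big(\iota(d) + \gamma z\big) \equiv g(d) \pmod 2
        \qquad \forall \, d \in A, \ z \in \F_q^r.
    \end{equation}
\end{lemma}
\begin{proof}
    Let $ r := \lceil \sqrt{k/\log k} \, \rceil $ and $ h := 2^{\lceil k/r \rceil} $, and let $ q $ be the power of two
    with $ 2rh \leq q < 4rh $.
    Then $ 2^k \leq h^r \leq q^r \leq (8r)^r 2^k $, and the stated bounds follow.
    Choose an $ \F_2 $-subspace $ H \subseteq \F_q $ with $ h $ elements, an injective $ \F_2 $-linear map $ \iota \colon
    A \to H^r $, and an $ \F_2 $-linear map $ \beta \colon \F_q \to \F_2 $ with $ \beta(1) = 1 $.

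    By interpolation on $ H^r $, there is a polynomial $ \varphi $ over $ \F_q $, of degree less than $ h $ in each of
    its $ r $ variables, such that $ \varphi(\iota(d)) = g(d) $ for all $ d \in A $.
    Its total degree is at most $ r(h-1) \leq q-2 $.
    Since $ \sum_{\gamma \in \F_q} \gamma^i = 0 $ for $ 0 \leq i \leq q-2 $, we obtain $ \sum_{\gamma \in \F_q}
    \varphi(\iota(d) + \gamma z) = 0 $.
    Hence $ \hat{g} := \beta \circ \varphi $ satisfies~\eqref{eq:lines}.
\end{proof}
\noindent
To check parities, we use the convex hull $ P_{\mathrm{odd}} $ of the vectors in $ \{0,1\}^{q-1} $ with an odd number of
ones.
It has a linear formulation of size at most $ 4q $, given by the unit flows in a layered network whose two nodes per
layer record the parity so far~\cite{CarrK05}.
\begin{proof}[Proof of Theorem~\ref{thm:separator}]
    We may assume that $ n = 4k $.
    Otherwise, we append zeros to the points of $ X $ and fix the new coordinates of the resulting separator to zero.

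    Take $ q,r,\iota $ from Lemma~\ref{lem:code}, set $ N := q^r $, and regard vectors in $ \R^N $ as functions on $
    \F_q^r $.
    Let $ u_1,\dotsc,u_k $ be the images of the standard basis of $ \F_2^k $ under $ \iota $.
    For $ (a,b,c) \in A^3 $, let $ g_{abc} $ be the indicator function of $ \{ d \in A : (a,b,c,d) \in X \} $.
    Let $ L $ be the set that Proposition~\ref{prop:lookup} provides for the table $ t_{abc} := \hat{g}_{abc} $.
    We define $ K $ as the set of all $ (x,\xi) \in \R^{3k} \times \R^k $ for which there exist $ w^0,\dotsc,w^k \in \R^N
    $ with $ (x,w^0) \in L $ and, for all $ z \in \F_q^r $ and $ j \in [k] $,
    \begin{gather}
        \label{eq:shift}
        |w^j(z) - w^{j-1}(z)| \leq \xi_j, \qquad |w^j(z) - w^{j-1}(z+u_j)| \leq 1 - \xi_j, \\
        \label{eq:parity}
        \big( w^k(\gamma z) \big)_{\gamma \in \F_q \setminus \{0\}} \in P_{\mathrm{odd}}.
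    \end{gather}
    Then $ K \subseteq [0,1]^n $ and $ \sxc(K) \leq (19 + 4k + 4q) N \leq 2^{n/4 + O(\sqrt{n \log n})} $.
    We claim that $ K $ is a $ \delta $-separator of $ X $ for $ \delta := (42q)^{-2} $.

    Fix a point $ y = (a,b,c,d) \in A^4 $ and consider the translates
    \[
        t^j(z) := t_{abc}(z + d_1 u_1 + \dotsb + d_j u_j) \qquad (j = 0,\dotsc,k).
    \]
    They satisfy $ t^j(z) = t^{j-1}(z + d_j u_j) $.
    By~\eqref{eq:lines}, for every $ z $ the vector $ (t^k(\gamma z))_{\gamma \neq 0} $ has an odd number of ones if $ y
    \in X $, and an even number otherwise.
    If $ y \in X $, the choice $ w^j = t^j $ thus shows that $ y \in K $.

    Now let $ y \notin X $, and suppose that some solution satisfies $ \|(x,\xi) - y\|_1 \leq \delta $.
    By~\eqref{eq:shift}, we have $ |w^j(z) - w^{j-1}(z + d_j u_j)| \leq |\xi_j - d_j| $ for all $ z $, and hence
    \[
        \|w^j - t^j\|_1 \leq \|w^{j-1} - t^{j-1}\|_1 + N |\xi_j - d_j|.
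    \]
    Together with Proposition~\ref{prop:lookup}~b), this yields $ \|w^k - t^k\|_1 \leq 41 N \sqrt{\delta} + N\delta \leq
    42 N \sqrt{\delta} = N/q $.
    On the other hand, a $ 0/1 $-vector with an even number of ones has $ \ell_1 $-distance at least $ 1 $ from $
    P_{\mathrm{odd}} $.
    Applying this to~\eqref{eq:parity} and summing over $ z $, we obtain
    \[
        N \leq \sum_{\gamma \neq 0} \ \sum_{z \in \F_q^r} |w^k(\gamma z) - t^k(\gamma z)|
        = (q-1) \, \|w^k - t^k\|_1 < N,
    \]
    which is impossible.
\end{proof}

\section{Exact Formulations}
\label{sec:exact}
\noindent
A $ \delta $-separator of $ X $ may be much larger than $ \conv(X) $.
In this section, we show how to obtain $ \conv(X) $ itself from a moderate number of copies of a separator, provided that
no valid inequality cuts deeply into the cube.

\subsection{Thick Sets}
\begin{definition}
    Let $ m \geq 1 $.
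    A nonempty set $ X \subseteq \{0,1\}^n $ is \emph{$ m $-thick} if every affine function that is nonnegative on $ X $
    is negative on at most $ m $ points of $ \{0,1\}^n $.
\end{definition}
\noindent
By a \emph{$ p $-random set} we mean a set that contains each point of $ \{0,1\}^n $ independently with probability $ p
$.
\begin{lemma}
    \label{lem:randomthick}
    If $ 2n^2/p < 2^n $, then a $ p $-random set is $ (2n^2/p) $-thick with probability at least $ 1 - 2^{-n^2} $.
\end{lemma}
\begin{proof}
    Consider the sets $ \{ y \in \{0,1\}^n : f(y) < 0 \} $, where $ f $ is affine.
    By adding a small positive constant, we may assume that $ f $ vanishes at no $ 0/1 $-point.
    Thus, these sets correspond to the regions of an arrangement of $ 2^n $ linear hyperplanes in $ \R^{n+1} $, and there
    are at most $ 2 \sum_{i=0}^n \binom{2^n-1}{i} \leq 2^{n^2+1} $ of them.
    Each one with more than $ 2n^2/p $ elements, including $ \{0,1\}^n $ itself, is missed by the random set with
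    probability at most $ \exp(-2n^2) $.
    The union bound completes the proof.
\end{proof}
\noindent
Given an affine function $ f $, choose $ v \in \{0,1\}^n $ at which it attains its minimum over the cube.
Then there are $ c_1,\dotsc,c_n \geq 0 $ such that
\begin{equation}
    \label{eq:normalform}
    f(x) = f(v) + \sum_{l=1}^n c_l \, |x_l - v_l| \qquad \forall \, x \in [0,1]^n.
\end{equation}
For $ I \subseteq [n] $ and a word $ w \in \{0,1\}^I $, we set $ \cost(w) := \sum_{l \in I} c_l \, |w_l - v_l| $.
\begin{lemma}
    \label{lem:cheap}
    Let $ X $ be $ m $-thick, and let $ f $ as in~\eqref{eq:normalform} be nonnegative on $ X $ with $ f(v) = -1 $.
    Then, for every $ I \subseteq [n] $, at most $ 2nm^2 $ words in $ \{0,1\}^I $ have cost less than $ 2 $.
\end{lemma}
\begin{proof}
    Identify a word with the set $ S \subseteq I $ of positions in which it differs from $ v $, so that its cost is $
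    \sum_{l \in S} c_l $.
    By thickness, at most $ m $ subsets of $ [n] $ have cost less than $ 1 $.
    A set of cost in $ [1,2) $ splits into its longest initial segment of cost less than $ 1 $, one further element, and
    a remainder of cost less than $ 1 $.
    This gives at most $ m + nm^2 \leq 2nm^2 $ sets in total.
\end{proof}

\subsection{Hashed Disjunctions}
For a nonempty set $ K \subseteq [0,1]^n $ with a semidefinite formulation, let $ \homog(K) := \{ (\lambda x,\lambda) : x
\in K, \, \lambda \geq 0 \} $.
As in the disjunctive formulations of Balas~\cite{Balas79}, we have
\begin{equation}
    \label{eq:homog}
    \sxc(\homog(K)) \leq \sxc(K) + 1.
\end{equation}
To see this, multiply all constant terms of a formulation for $ K $ by a new variable $ \lambda \geq 0 $.
The solutions with $ \lambda > 0 $ are the positive multiples of the original ones.
A solution with $ \lambda = 0 $ is a recession direction of the original solution set, so its $ x $-part vanishes because
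$ K $ is bounded.

We will split a point into a convex combination of points of $ K $ according to the value of a hash function, and do so
for many hash functions at once.
For any given inequality, a suitable hash function isolates the few vertices near the corresponding hyperplane, and the
slack of the distant vertices pays for the collisions.
A distinction between near and distant vertices also underlies the formulations of Kwan, Sauermann and
Zhao~\cite{KwanSZ22} for random polytopes of fixed dimension.
\begin{theorem}
    \label{thm:exact}
    If $ X \subseteq \{0,1\}^n $ is $ m $-thick and $ K $ is a $ \delta $-separator of $ X $ that has a semidefinite
    formulation, then
    \[
        \sxc(\conv(X)) \leq \Big( \frac{128 \, n^4 m^4}{\delta} \Big)^5 \cdot \big( \sxc(K) + 9 \cdot 2^{n/4} \big).
    \]
\end{theorem}
\begin{proof}
    Partition $ [n] $ into blocks $ I_1,\dotsc,I_4 $ with at most $ \lceil n/4 \rceil $ elements each, and let $ W_i :=
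    \{0,1\}^{I_i} $.
    Set $ M := 2nm^2 $, and let $ \F $ be a field of characteristic two with
    \[
        16 n^2 M^2/\delta \leq |\F| < 32 n^2 M^2/\delta = 128 \, n^4 m^4/\delta.
    \]
    For $ \alpha \in \F $ and $ w \in W_i $, consider the usual polynomial fingerprint $ h_\alpha(w) := \sum_{l \in I_i}
    w_l \alpha^l \in \F $.
    Two distinct words of $ W_i $ have the same fingerprint for at most $ n $ values of $ \alpha $.

    \smallskip
    \noindent
    \emph{The formulation.}
    Besides $ x $, we use variables $ \mu_i \in \R^{W_i} $ for $ i \in [4] $.
    For every $ \alpha \in \F $ and $ j \in \F^4 $, we further use variables
    \[
        (x^{\alpha,j},\lambda^{\alpha,j}) \in \homog(K)
        \qquad \text{and} \qquad
        \mu_i^{\alpha,j} \in \R^{W_i}, \quad \mu_i^{\alpha,j} \geq 0 \quad (i \in [4]).
    \]
    For all $ \alpha $, $ j $ and $ i $, they are linked by the equations
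    \begin{gather}
        \label{eq:support}
        \mu_i^{\alpha,j}(w) = 0 \quad \text{whenever } h_\alpha(w) \neq j_i, \\
        \label{eq:moments}
        \sum_{w \in W_i} \mu_i^{\alpha,j}(w) = \lambda^{\alpha,j}, \qquad
        \sum_{w \in W_i} \mu_i^{\alpha,j}(w) \, w = \big(x^{\alpha,j}_l\big)_{l \in I_i}, \\
        \label{eq:consistent}
        \sum_{j \in \F^4} \lambda^{\alpha,j} = 1, \qquad
        \sum_{j \in \F^4} x^{\alpha,j} = x, \qquad
        \sum_{j \in \F^4} \mu_i^{\alpha,j} = \mu_i.
    \end{gather}
    It is essential that $ \mu_i $ does not depend on $ \alpha $.
    By~\eqref{eq:homog}, the system has size at most $ |\F|^5 (\sxc(K) + 1 + 8 \cdot 2^{n/4}) $, which is within the
    claimed bound.

    Every $ x = (w_1,\dotsc,w_4) \in X $ extends to a solution.
    Indeed, let $ \mu_i = \unitvec_{w_i} $.
    For each $ \alpha $ and $ j = (h_\alpha(w_1),\dotsc,h_\alpha(w_4)) $, set $ \lambda^{\alpha,j} = 1 $, $ x^{\alpha,j}
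    = x $ and $ \mu_i^{\alpha,j} = \mu_i $, and set the variables for all other $ j $ to zero.
    By convexity, the projection onto $ x $ contains $ \conv(X) $.

    For the reverse inclusion, fix a solution and an affine function $ f $ that is nonnegative on $ X $.
    We have to show $ f(x) \geq 0 $.
    Write $ f $ as in~\eqref{eq:normalform}.
    By~\eqref{eq:consistent}, $ x $ is a convex combination of points of $ K \subseteq [0,1]^n $, so there is nothing to
    prove if $ f(v) \geq 0 $.
    After scaling, we may therefore assume $ f(v) = -1 $.

    \smallskip
    \noindent
    \emph{Choosing a fingerprint.}
    Call a word \emph{cheap} if its cost is less than $ 2 $, and \emph{expensive} otherwise.
    Let $ C_i $ be the set of cheap words in $ W_i $, so that $ |C_i| \leq M $ by Lemma~\ref{lem:cheap}.
    An expensive word $ w \in W_i $ is \emph{disguised} for $ \alpha $ if $ h_\alpha(w) \in h_\alpha(C_i) $.
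    Define
    \[
        E := \sum_{i=1}^4 \ \sum_{w \in W_i \text{ expensive}} \mu_i(w), \qquad
        D_\alpha := \sum_{i=1}^4 \ \sum_{w \in W_i \text{ disguised for } \alpha} \mu_i(w).
    \]
    Every expensive word is disguised for at most $ nM $ values of $ \alpha $, and hence $ \sum_\alpha D_\alpha \leq nME
    $.
    Moreover, there are at most $ 2nM^2 \leq |\F|/2 $ values of $ \alpha $ for which $ h_\alpha $ fails to be injective
    on one of $ C_1,\dotsc,C_4 $.
    Averaging over the other values, we find $ \alpha $ such that $ h_\alpha $ is injective on each $ C_i $ and
    \begin{equation}
        \label{eq:disguised}
        D_\alpha \leq \frac{2nME}{|\F|} \leq \frac{\delta E}{8n}.
    \end{equation}
    We fix this $ \alpha $ and omit it from the notation.

    \smallskip
    \noindent
    \emph{Comparing gains and losses.}
    From now on, we only consider indices $ j $ with $ \lambda^j > 0 $, as $ x^j $ and $ \mu_i^j $ vanish for all others.
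    Let $ z^j := x^j/\lambda^j \in K $ and $ \nu_i^j := \mu_i^j/\lambda^j $.
    By~\eqref{eq:moments}, each $ \nu_i^j $ is a probability distribution on $ W_i $, and
    \begin{equation}
        \label{eq:value}
        f(x) = \sum_j \lambda^j f(z^j), \qquad
        f(z^j) = -1 + \sum_{i=1}^4 \sum_{w \in W_i} \nu_i^j(w) \cost(w) \geq -1.
    \end{equation}

    Call $ j $ \emph{far} if $ j_i \notin h(C_i) $ for some $ i $.
    For this $ i $, the distribution $ \nu_i^j $ is supported on expensive words by~\eqref{eq:support}, and hence $
    f(z^j) \geq 1 $.
    Let $ \Lambda_+ $ be the sum of $ \lambda^j $ over all far $ j $.
    If $ w \in W_i $ is expensive but not disguised, then $ \mu_i^j(w) > 0 $ is only possible for far $ j $.
    Therefore $ 4\Lambda_+ \geq E - D \geq E/2 $, that is,
    \[
        \Lambda_+ \geq E/8.
    \]

    If $ j $ is not far, then for each $ i $ there is a unique cheap word $ w_i \in W_i $ with $ h(w_i) = j_i $.
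    Let $ y^j := (w_1,\dotsc,w_4) \in \{0,1\}^n $.
    All other words in the support of $ \nu_i^j $ are disguised and, in particular, cost more than $ w_i $.
    Thus $ f(z^j) \geq f(y^j) $, which is nonnegative if $ y^j \in X $.
    If $ y^j \notin X $, then the separation property of $ K $ gives
    \[
        \delta \leq \|z^j - y^j\|_1 = \sum_{i=1}^4 \sum_{w \in W_i} \nu_i^j(w) \, \|w - w_i\|_1
        \leq n \sum_{i=1}^4 \ \sum_{w \in W_i \text{ disguised}} \nu_i^j(w).
    \]
    Let $ \Lambda_- $ be the sum of $ \lambda^j $ over all $ j $ of this last kind.
    Multiplying by $ \lambda^j $ and summing, we obtain $ \delta \Lambda_- \leq nD $, and hence $ \Lambda_- \leq E/8 $
    by~\eqref{eq:disguised}.
    Altogether, \eqref{eq:value} yields $ f(x) \geq \Lambda_+ - \Lambda_- \geq 0 $.
\end{proof}

\section{Counting \& Results}
\label{sec:results}
\noindent
In this section, we combine the two constructions and compare the outcome with the counting bound.

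\subsection{Results for Thick Sets}
Inserting the separator of Theorem~\ref{thm:separator} into Theorem~\ref{thm:exact} gives our general upper bound.
\begin{theorem}
    \label{thm:thick}
    Every $ m $-thick set $ X \subseteq \{0,1\}^n $ satisfies
    \[
        \sxc(\conv(X)) \leq m^{20} \cdot 2^{n/4 + O(\sqrt{n \log n})}. \qed
    \]
\end{theorem}
\noindent
As a first consequence, the separator in Theorem~\ref{thm:separator} can be replaced by a polytope that keeps the largest
possible distance.
This is a semidefinite counterpart of the upper bound in~\cite{HrubesT21}.
\begin{corollary}
    Every set $ X \subseteq \{0,1\}^n $ has a $ 1 $-separator $ P $ that is a polytope with $ \sxc(P) \leq 2^{n/4 +
    O(\sqrt{n \log n})} $.
\end{corollary}
\begin{proof}
    Let $ X_0 $ and $ X_1 $ arise from $ X $ by adding all $ 0/1 $-points with an even and an odd number of ones,
    respectively.
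    By~\eqref{eq:normalform}, an affine function that is negative at two vertices of the cube is negative at two adjacent
    vertices.
    Hence $ X_0 $ and $ X_1 $ are $ 1 $-thick.
    Every $ y \in \{0,1\}^n \setminus X $ is missing from one of them, and then has $ \ell_1 $-distance at least $ 1 $
    from its convex hull.
    So we may take $ P = \conv(X_0) \cap \conv(X_1) $.
\end{proof}

\subsection{Results for Almost All Sets}
We use the counting bounds of~\cite{Rothvoss13,BrietDP15} in the following form.
It is the main theorem of~\cite{AverkovKW18} specialized to families of $ 0/1 $-polytopes, which lie in a ball of radius
$ \sqrt{n} $ and have pairwise Hausdorff distance at least $ 1/\sqrt{n} $.
\begin{theorem}[\cite{AverkovKW18}]
    \label{thm:counting}
    There is an absolute constant $ \kappa > 0 $ such that, for every $ s \geq 1 $, at most $ 2^{\kappa n^2 s^4} $ sets $
    X \subseteq \{0,1\}^n $ satisfy $ \sxc(\conv(X)) \leq s $, and at most $ 2^{\kappa n^2 s^2} $ satisfy $ \xc(\conv(X))
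    \leq s $.
\end{theorem}
\begin{theorem}
    \label{thm:main}
    All but a $ 2^{-\Omega(n^2)} $ fraction of the sets $ X \subseteq \{0,1\}^n $ satisfy
    \[
        \Omega\big(2^{n/4}/\sqrt{n}\big) \leq \sxc(\conv(X)) \leq 2^{n/4 + O(\sqrt{n \log n})}.
    \]
    More generally, let $ p = p(n) $ satisfy $ \min\{p,1-p\} \geq 2^{-o(n)} $, and let $ P $ be the convex hull of a $ p
    $-random set.
    Then, with probability tending to one,
    \[
        \sxc(P) = 2^{n/4 + o(n)} \qquad \text{and} \qquad \xc(P) \geq \sxc(P)^{2-o(1)}.
    \]
\end{theorem}
\begin{proof}
    We may assume that $ n $ is large.
    By Lemma~\ref{lem:randomthick} and Theorem~\ref{thm:thick},
    \[
        \sxc(P) \leq (2n^2/p)^{20} \cdot 2^{n/4 + O(\sqrt{n \log n})}
    \]
    holds with probability at least $ 1 - 2^{-n^2} $.
    For the lower bounds, set $ \theta := \min\{p,1-p\} $ and $ B := \theta 2^n/(2\kappa n^2) \geq 1 $.
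    Every fixed set occurs with probability at most $ (1-\theta)^{2^n} \leq 2^{-\theta 2^n} $.
    By Theorem~\ref{thm:counting}, each of the events $ \sxc(P) \leq B^{1/4} $ and $ \xc(P) \leq B^{1/2} $ therefore has
    probability at most
    \[
        2^{\kappa n^2 B} \cdot 2^{-\theta 2^n} = 2^{-\theta 2^{n-1}}.
    \]
    Since $ 1/p = 2^{o(n)} $ and $ B = 2^{n-o(n)} $, this proves the second statement.
    The first one follows from the same estimates for $ p = 1/2 $.
\end{proof}

\section{Outlook}
\noindent
We have determined the semidefinite extension complexity of almost all $ 0/1 $-polytopes up to a factor of $
2^{O(\sqrt{n \log n})} $.
The only superpolynomial loss stems from the length and the number of queries of the code in Lemma~\ref{lem:code}.
It would be interesting to know whether the typical value is $ 2^{n/4} $ up to a polynomial factor, and whether it can be
approached without local decoding.

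Our results do not determine the \emph{largest} semidefinite extension complexity of a $ 0/1 $-polytope in $ \R^n $.
Theorem~\ref{thm:separator} holds for every vertex set, but Theorem~\ref{thm:exact} relies on thickness.
By Theorem~\ref{thm:thick}, a family of $ 0/1 $-polytopes with semidefinite extension complexity $ 2^{(1/4+\varepsilon)n}
$, for a fixed $ \varepsilon > 0 $, must have valid inequalities that cut off exponentially many vertices of the cube.
We do not know whether such a family exists.

Finally, our formulations only become smaller than the trivial ones in large dimension.
Determining the exact semidefinite extension complexities in dimension $ 4 $, as proposed in~\cite{OelzeVW14}, calls for
different methods.

\begin{thebibliography}{99}

\bibitem{AverkovKW18}
G.~Averkov, V.~Kaibel, and S.~Weltge.
Maximum semidefinite and linear extension complexity of families of polytopes.
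\emph{Math. Program.}, 167:381--394, 2018. arXiv:1605.08538.

\bibitem{BabaiFLS91}
L.~Babai, L.~Fortnow, L.~A. Levin, and M.~Szegedy.
Checking computations in polylogarithmic time.
In \emph{Proc. STOC}, 1991.

\bibitem{Balas79}
E.~Balas.
Disjunctive programming.
\emph{Ann. Discrete Math.}, 5:3--51, 1979.

\bibitem{BeaverF90}
D.~Beaver and J.~Feigenbaum.
Hiding instances in multioracle queries.
In \emph{Proc. STACS}, 1990.

\bibitem{BrietDP15}
J.~Bri\"et, D.~Dadush, and S.~Pokutta.
On the existence of 0/1 polytopes with high semidefinite extension complexity.
\emph{Math. Program.}, 153:179--199, 2015. arXiv:1305.3268.

\bibitem{CarrK05}
R.~D. Carr and G.~Konjevod.
Polyhedral combinatorics.
In \emph{Tutorials on Emerging Methodologies and Applications in Operations Research}. Springer, 2005.

\bibitem{GouveiaRT13}
J.~Gouveia, R.~Z. Robinson, and R.~R. Thomas.
Polytopes of minimum positive semidefinite rank.
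\emph{Discrete Comput. Geom.}, 50:679--699, 2013.

\bibitem{GuoKS13}
A.~Guo, S.~Kopparty, and M.~Sudan.
New affine-invariant codes from lifting.
In \emph{Proc. ITCS}, 2013.

\bibitem{HrubesT21}
P.~Hrube\v{s} and N.~Talebanfard.
On the extension complexity of polytopes separating subsets of the Boolean cube.
arXiv:2105.11996, 2021.

\bibitem{KwanSZ22}
M.~Kwan, L.~Sauermann, and Y.~Zhao.
Extension complexity of low-dimensional polytopes.
\emph{Trans. Amer. Math. Soc.}, 375, 2022. arXiv:2006.08836.

\bibitem{LeeRS15}
J.~R. Lee, P.~Raghavendra, and D.~Steurer.
Lower bounds on the size of semidefinite programming relaxations.
In \emph{Proc. STOC}, 2015.

\bibitem{OelzeVW14}
M.~Oelze, A.~Vandaele, and S.~Weltge.
Computing the extension complexities of all 4-dimensional 0/1-polytopes.
arXiv:1406.4895, 2014.

\bibitem{PelleritiP26}
N.~Pelleriti and S.~Pokutta.
Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.
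arXiv:2612.35578, 2026.

\bibitem{Rothvoss13}
T.~Rothvo\ss.
Some 0/1 polytopes need exponential size extended formulations.
\emph{Math. Program.}, 142:255--268, 2013.

\end{thebibliography}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}

\subsection{Proof of Lemma~\ref{lem:flat}}
\label{proof:flat}
Let $ S $ be an $ R \times N $-matrix of independent uniform signs, where $ R \leq N $.
By the usual volume argument, the unit spheres of $ \R^R $ and $ \R^N $ contain $ \frac{1}{4} $-nets $ \mathcal{U} $ and
$ \mathcal{W} $ with at most $ 9^R $ and $ 9^N $ points, respectively.
Replacing a pair of top singular vectors of $ S $ by nearest net points changes $ u^\T S w $ by at most $ \|S\|/2 $, and
hence
\[
    \|S\| \leq 2 \max \{ u^\T S w : u \in \mathcal{U}, \, w \in \mathcal{W} \}.
\]
For fixed unit vectors $ u $ and $ w $, Hoeffding's inequality shows that $ u^\T S w > 4\sqrt{N} $ has probability at most
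$ \exp(-8N) $.
Thus, $ \|S\| > 8\sqrt{N} $ has probability at most $ 81^N \exp(-8N) \leq \exp(-3N) $.

Now let $ T $ be any table with entries in $ \{-1,1\} $.
Choose a table $ T' $ of independent uniform signs, and let $ T'' $ be the entrywise product of $ T $ and $ T' $.
Then $ T'' $ also consists of independent uniform signs, and $ T $ is the entrywise product of $ T' $ and $ T'' $.
Flatness of both tables is a condition on $ 4R^2 $ matrices, each distributed like $ S $.
It therefore fails with probability at most $ 4N^2 \exp(-3N) < 1 $. \qed

\end{document}
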